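# Four Items per Bin: Where Approximation Schemes for Multidimensional Packing End

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many boxes must fit in one bin before geometric bin packing loses its approximation schemes. For packing without rotation, and assuming $P\neq NP$, the answer is four in every fixed dimension $d\ge2$. Lists in which no four boxes fit together admit a polynomial time approximation scheme. Lists in which no five fit together admit no asymptotic scheme, even if they consist of rectangles arbitrarily close to $\frac12\times\frac12$. In particular, there is no asymptotic scheme for rectangles whose shorter side exceeds $1/3$ and whose longer side exceeds $1/2$, a case left open by Correa and Kenyon. It also follows that a finite set of planar cutting patterns, given as permutations, admits a scheme exactly when all its patterns are guillotine. The hardness proof uses monotone expanders.

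## 1 Introduction

The asymptotic approximation scheme of Fernandez de la Vega and Lueker [17] for bin packing rests on sorting the items. Correa and Kenyon [13], and independently Bansal and Sviridenko (see the joint version [3]), carried it over to cubes of any fixed dimension. For rectangles, Correa and Kenyon reached the optimal number of bins by enlarging the bins slightly. Without enlargement, rectangles have no asymptotic scheme unless $P=NP$ [3]. That reduction, refined by Chlebík and Chlebíková [12], encodes three-dimensional matching in sums of four widths, and the bins that carry the encoding hold eight rectangles.

At the end of their paper, Correa and Kenyon point to a much simpler family on which their rounding already fails. It consists of $4n$ rectangles close to $\frac12\times\frac12$, half of them slightly tall and narrow and half slightly wide and flat. They ask whether one can decide if these fit in $n$ bins, or in $1.1n$ bins. They also ask for the approximability of rectangles with shorter side above $1/3$ and longer side above $1/2$.

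Their example suggests a broader question. Call a list of boxes *$k$-limited* if no $k+1$ of its members fit together in a bin. For $k=2$, packing is a matching problem. For $k=3$, it contains 3-Partition and is strongly NP-hard. *At which $k$ do approximation schemes cease to exist, and does that value depend on the dimension?* Our first result covers $k=3$.

**THEOREM 1.1.** *For fixed $d$ and $\epsilon>0$, there is a polynomial time algorithm that packs every 3-limited list $I$ of $d$-dimensional boxes, without rotation, into at most $(1+\epsilon)\,\mathrm{OPT}(I)$ unit cubes.*

In the plane, three rectangles can always be separated by edge-to-edge (guillotine) cuts, so the case $d=2$ follows from the guillotine scheme of Bansal, Lodi and Sviridenko [4]. For $d\ge3$, three boxes can interlock. We show that almost all such bins can be undone at no cost, three bins at a time.

Call a rectangle *tall* if its width is below $1/2$ and its height is above $1/2$, and *wide* in the opposite case. Our main result is the following.

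**THEOREM 1.2.** *There is an absolute constant $c>0$ with the following property. Fix $\delta>0$. Given $2n$ tall and $2n$ wide rectangles with all sides in $[\frac12-\delta,\frac12+\delta]$, it is NP-hard to distinguish between these cases:*

*(i) the rectangles can be packed into $n$ unit squares without rotation;*

*(ii) they cannot be packed into $(1+c)n$ unit squares, even with rotations by $90^\circ$.*

For $\delta<1/6$ these lists are 4-limited. Adding sides of length 1 transfers the hardness, without rotation, to every $d\ge2$. Thus the threshold is four in all these dimensions. The constant $c$ is very small, and we do not improve the numerical bounds of [12]. The gain is in the class of instances, which has the least possible number of items per bin.

The theorem also identifies the cutting patterns responsible for hardness. A permutation $\pi$ of $\{1,\dots,k\}$ defines a *pattern* with $k$ slots, some of which may stay empty. For occupied slots $i<j$, the rectangle in slot $i$ must lie to the left of the one in slot $j$ if $\pi(i)<\pi(j)$, and below it otherwise. Every packing of rectangles follows some pattern [21]. The guillotine patterns are the *separable* permutations, those built by direct and skew sums. Equivalently, they contain neither $2413$ nor $3142$ [9].

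**COROLLARY 1.1.** *Fix a nonempty set $\Pi$ of permutations, and require every bin to follow a pattern from $\Pi$. If some member of $\Pi$ is not separable, there is no asymptotic polynomial time approximation scheme unless $P=NP$. If $\Pi$ is finite and all its members are separable, there is a polynomial time approximation scheme.*

In particular, the scheme of [4] cannot be extended by even one further pattern.

Section 2 proves Theorem 1.1, and Section 3 proves Theorem 1.2. The obstacle in Section 3 is that, once all sides exceed $1/3$, feasibility depends only on comparisons between two side lengths. There is no room for arithmetic, so the instance has to be written in the *order* of the lengths. We combine a gadget of Holyer [19] with formulas whose occurrences form a bounded number of order-preserving maps. Section 4 shows that such formulas are hard to approximate, using the monotone expanders of Bourgain and Yehudayoff [10]. We know of no published source for this tool, so we prove it from standard results. The nearest result we know is the inapproximability of independent set at bounded twin-width under the Exponential Time Hypothesis [8]. Section 5 returns to the questions of Correa and Kenyon.

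## 2 Three Boxes per Bin

**2.1 Definitions and Preliminaries.** Boxes are axis-parallel, have rational sides in $(0,1]$, and may touch. In this section $n$ is the number of boxes in $I$.

A *slicing tree* is a rooted binary tree with an axis attached to each inner node. A *filling* puts at most one box on each leaf. The *extent* of a leaf is the vector of sides of its box, or zero if the leaf is empty. The extent of an inner node is the sum of its children's extents along its own axis, and their maximum along every other axis. A filling *fits* in a box $R$ if the extent of the root is at most that of $R$ along every axis.

A *template* of $R$ is obtained by cutting $R$ orthogonally to the axis of the root and continuing recursively in the two parts. It has one cell for each leaf.

For a nonempty set $\mathcal T$ of trees, let $\mathrm{OPT}_{\mathcal T}(I)$ be the least number of bins needed when every bin must hold a filling of a tree in $\mathcal T$.

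**2.2 Packing with Slicing Trees.** The first lemma applies linear grouping [17] to the cuts instead of the items, as is done in [11, 4].

**LEMMA 2.1.** *For fixed $d$, finite $\mathcal T$ and $\epsilon>0$, such a packing with at most $(1+\epsilon)\,\mathrm{OPT}_{\mathcal T}(I)$ bins can be found in polynomial time.*

*Proof.* Let $k$ bound the number of leaves. We first prove a claim, in which $O(1)$ depends only on the tree $T$ and on $\eta>0$.

> Given $N$ fillings of $T$ that fit in $R$, there are $N$ templates of $R$, only $O(1)$ of them distinct, whose cells accommodate all but $\eta N+O(1)$ of the boxes, at most one per cell. Each cut is made at a distance from the lower face of the current part that is a sum of at most $k$ input sides.

The claim is trivial for a leaf. Otherwise each filling has two halves, one for each child of the root. Sort the fillings by the extent of their first half along the root's axis, in nondecreasing order. Form consecutive groups of $\lceil \eta N/(3k)\rceil$ fillings, the last possibly smaller. Let $y_i$ be the largest such extent in group $i$.

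If $R$ is cut at $y_i$, the first halves of group $i$ fit on one side and the second halves of group $i+1$ fit on the other. Cut as many copies of $R$ at $y_i$ as group $i$ has members, and distribute the halves in this way, padding with empty fillings. Discard the second halves of group 1, which hold at most $\eta N/3+k$ boxes. There are $O(1)$ groups. Applying induction with $\eta/3$ to both sides of each group proves the claim.

Apply the claim with $\eta=\epsilon/2$ to the bins of each tree in an optimal solution. The templates and their multiplicities can be enumerated in polynomial time. For each choice, compute a maximum matching of boxes to cells, and give every unmatched box its own bin. The best choice uses at most $(1+\epsilon/2)\,\mathrm{OPT}_{\mathcal T}(I)+O(1)$ bins. Since $\mathrm{OPT}_{\mathcal T}(I)\ge n/k$, this suffices unless $n$ is bounded by a constant, and then we use exhaustive search. ∎

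**2.3 The General Case.** Let $\mathcal T_3$ be the set of all slicing trees with three leaves.

**LEMMA 2.2.** *If $I$ is 3-limited, then $\mathrm{OPT}_{\mathcal T_3}(I)\le \mathrm{OPT}(I)+2d^3$.*

*Proof.* Take an optimal packing, and call a bin *locked* if its boxes do not form a filling of a tree in $\mathcal T_3$ that fits. A locked bin has three boxes. For each of its three pairs, choose an axis along which the pair is separated. If two pairs had the same axis, a hyperplane would separate one box from the other two, and the bin would not be locked. So the three axes are distinct.

Call a side *short* if it is at most $1/2$. Four boxes that are short along the same two axes fit in one bin. Hence at most $3\binom d2$ boxes have two short sides. Set their bins aside.

In any remaining locked bin, each pair contains a box that is short along the pair's axis, and no box plays this role twice. We can therefore name the boxes $B_0,B_1,B_2$ and the axes $a_0,a_1,a_2$, with indices modulo 3, so that:

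- $B_i$ is short along $a_i$;
- the sides of $B_i$ and $B_{i+1}$ along $a_i$ sum to at most 1.

We say that $B_i$ has *type* $i$.

Take three such bins with the same triple of axes. For each $i$, choose among them a bin whose $B_{i+1}$ is longest along $a_i$, and call the $B_i$ of that bin the *leader* of type $i$. Along $a_i$, this leader fits beside each of the three boxes of type $i+1$.

Form a new bin from the leader of type $i$ and the two non-leaders of type $i+1$. The two non-leaders are stacked along $a_{i+1}$, where both are short, and the leader is placed beside them along $a_i$. The three new bins hold all nine boxes, and none is locked.

After repeating this exchange, at most $3\binom d2+2d(d-1)(d-2)\le 2d^3$ locked bins remain. Split each of them into two bins. ∎

*Proof of Theorem 1.1.* By Lemmas 2.1 and 2.2, we can find a packing with at most $(1+\epsilon/2)(\mathrm{OPT}(I)+2d^3)$ bins. Since $\mathrm{OPT}(I)\ge n/3$, this suffices unless $n$ is bounded by a constant, and then we use exhaustive search. ∎

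## 3 Four Rectangles per Bin

**3.1 Definitions and Preliminaries.** We may assume that $\delta$ is rational and less than $1/6$. Every rectangle in this section has a long side in $(\frac12,\frac12+\delta]$ and a short side in $[\frac12-\delta,\frac12)$.

**LEMMA 3.1.** *A bin holds at most four such rectangles, even with rotations. If it holds four, they can be numbered cyclically so that*
$$\mathrm{short}_i+\mathrm{long}_{i+1}\le1\qquad(i\in\mathbb Z_4).\tag{1}$$
*Conversely, four rectangles that satisfy (1) and are alternately tall and wide fit in a bin without rotation.*

*Proof.* The interior of each packed rectangle contains a point of $\{\frac13,\frac23\}^2$. So there are at most four rectangles, and if there are four, each contains exactly one such point. The two in a row have total width at most 1, and the two in a column have total height at most 1. Each of the eight sides occurs in exactly one of these four inequalities, and no inequality contains two long sides. Hence each contains one long and one short side. Walking around the bin gives (1).

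For the converse, let rectangle 1 be tall. Push rectangles $1,2,3,4$ into the lower left, lower right, upper right and upper left corners. Neighbors are disjoint by (1). The two tall rectangles lie on opposite sides of the vertical midline, and the two wide ones on opposite sides of the horizontal midline. ∎

We call this arrangement a *pinwheel*.

Consider a 3-CNF formula on variables $1,\dots,N$. Each clause lists three literals, with repetitions allowed. The formula is *$r$-monotone* if its clauses are divided into $r$ ordered groups, possibly empty, such that for every group $g$ and position $j\in\{1,2,3\}$:

- the $j$th literals of the clauses of $g$ all have the same sign;
- their variables strictly increase along the group.

The groups and their orders are part of the input. Each variable occurs at most $3r$ times. The following theorem is proved in Section 4.

**THEOREM 3.1.** *There are constants $r$ and $\gamma>0$ for which it is NP-hard to distinguish satisfiable $r$-monotone formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.*

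**3.2 The Reduction.**

**Input.** An $r$-monotone formula with $N$ variables and $M$ clauses. We delete unused variables, so $N\le3M$.

**The Torus.** Let $L=30r$, and color the faces of the $L\times L$ toroidal grid as a checkerboard. Orient the edges so that black faces run counterclockwise. Every face is then a directed 4-cycle whose arcs are alternately horizontal and vertical. Every arc lies on one black and one white face.

For each pair $(g,j)$ choose a face $P_{g,j}$, called a *port*. It is black if the sign of $(g,j)$ is positive, and white otherwise. Choose the $3r$ ports at distance at least 8 from one another. Faces other than ports, and arcs not on ports, are called *ordinary*.

For each $g$, glue $P_{g,1},P_{g,2},P_{g,3}$ into one directed 4-cycle $Z_g$, matching horizontal arcs with horizontal arcs. Call the resulting digraph $H$, and number its vertices $1,\dots,B$. Note that $B\le L^2$ is a constant.

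**Levels.** For each group $g$, take three copies of the ordered set $[N]=\{1,\dots,N\}$. For each clause of $g$, identify its first variable in the first copy, its second variable in the second copy, and its third variable in the third copy. Call the resulting set $X_g$, and let $\iota_{g,j}:[N]\to X_g$ be the inclusion of the $j$th copy.

The set $X_g$ has a total order that makes all three inclusions increasing. Indeed, list the clauses in their order, and insert every other element into the gap where it belongs in its own copy. This is where monotonicity is used.

A *node* is a pair $(z,x)$, where $z$ is a vertex of $H$ and $x$ is a *level*. Here $x\in X_g$ if $z$ lies on $Z_g$, and $x\in[N]$ otherwise. With $\sigma=\delta/(3NB)$, put
$$\mathrm{val}(z,x)=\sigma\,\bigl(3N(z-1)+\mathrm{rank}(x)\bigr)\in(0,\delta],$$
where ranks start at 1. Values increase with the lexicographic order of the nodes.

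**The Rectangles.** Each rectangle lies over an arc of $H$ and goes from a *tail* node to a *head* node.

1. For each ordinary arc and each variable $v$, create one rectangle over that arc, said to *belong* to $v$. Each of its two ends has level $v$, except that an end lying on $P_{g,j}$ has level $\iota_{g,j}(v)$.
2. For each arc $(z,z')$ of $Z_g$ and each $x\in X_g$, create rectangles from $(z,x)$ to $(z',x)$: two if $x$ is a clause, and one otherwise.

A rectangle has sides
$$\mathrm{long}=\tfrac12+\mathrm{val}(\mathrm{tail}),\qquad \mathrm{short}=\tfrac12-\mathrm{val}(\mathrm{head}).$$
It is wide if its arc is horizontal, and tall otherwise. Condition (1) now reads
$$\mathrm{val}(\mathrm{tail}_{i+1})\le\mathrm{val}(\mathrm{head}_i).\tag{2}$$

The torus with its two checkerboard states, and the doubled clause cycle, follow Holyer's reduction for edge partitions [19]. The additional task here is to force the inequalities (2) to be equalities in almost every bin.

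**3.3 Analysis of the Running Time.** Counted with multiplicity, the arcs under the rectangles are those of $N$ copies of the torus, less one copy of $Z_g$ for each clause of group $g$. Hence there are $2n$ tall and $2n$ wide rectangles, where
$$n=L^2N/2-M\le 3L^2M/2 .$$
All sides have a common denominator of size $O(N)$ for fixed $\delta$. The construction takes polynomial time.

**3.4 Analysis of Correctness.**

**LEMMA 3.2.** *If the formula is satisfiable, the rectangles can be packed into $n$ pinwheels.*

*Proof.* Fix a satisfying assignment. A true variable selects all ordinary black faces, and a false variable selects all ordinary white faces. For each face selected by $v$, form a bin from the rectangles of $v$ over its ordinary arcs. If the face shares an arc with $P_{g,j}$, add a rectangle over that arc at level $\iota_{g,j}(v)$. The four rectangles satisfy (2) with equality, so they form a pinwheel.

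Each rectangle over an ordinary arc is used exactly once. Through $P_{g,j}$, the variable $v$ requests one rectangle over each arc of $Z_g$ if the literal on $v$ with the sign of $(g,j)$ is false. Otherwise it requests none.

A clause has at most two false literals, and any other level of $X_g$ belongs to only one copy of $[N]$. So all requests can be met. The remaining rectangles form complete cycles over the $Z_g$, each at a single level, and these are pinwheels too. ∎

**LEMMA 3.3.** *Every closed directed walk of length 4 in $H$ is the image of a face.*

*Proof.* This is true in the torus itself. It is therefore true for walks that avoid the cycles $Z_g$, and it is clear for walks contained in one of them.

Cut any other walk at its visits to these cycles. Each piece is either an arc of some $Z_g$ or an excursion made of ordinary arcs. An excursion lifts to a walk of length at most 4 between port vertices of the torus, so its two ends lie on the same port. It has length at least 3, since no shorter directed walk leaves a face of the grid and returns to it.

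There is thus exactly one excursion. The remaining arc, if there is one, lifts to the same port. The whole walk lifts to a closed walk in the torus. ∎

Call a bin *regular* if it holds four rectangles that lie over a face and satisfy $\mathrm{tail}_{i+1}=\mathrm{head}_i$ for all $i$.

**LEMMA 3.4.** *In a packing with at most $(1+c)n$ bins, with or without rotations, all but $60cBn$ rectangles lie in regular bins.*

*Proof.* At most $4cn$ bins hold fewer than four rectangles. These bins hold at most $12cn$ rectangles in all.

Define the *rise* of a rectangle over the arc $(z,z')$ as the integer $z'-z$. By the count in Section 3.3, the rises of all rectangles sum to zero.

In a bin with four rectangles, (2) implies that the vertex of $\mathrm{tail}_{i+1}$ is at most the vertex of $\mathrm{head}_i$. The total rise of the bin is therefore nonnegative. It is zero only if these vertices coincide for all $i$, that is, only if the four arcs form a closed walk.

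Every rise exceeds $-B$, so at most $12cBn$ bins with four rectangles have positive rise. Consequently all but $12cn+48cBn\le60cBn$ rectangles lie in bins with four rectangles and zero rise.

By Lemma 3.3, such a bin lies over a face. This face is either some $Z_g$, or an ordinary face meeting at most one port. If it is ordinary and meets $P_{g,j}$, identify $[N]$ with its image under the increasing map $\iota_{g,j}$. In all cases the levels now lie in one totally ordered set, and the $i$th rectangle has the same level $x_i$ at both ends. Then (2) gives
$$x_1\ge x_2\ge x_3\ge x_4\ge x_1.$$
All four levels are equal, so the bin is regular. ∎

*Proof of Theorem 1.2.* Lemma 3.2 gives case (i) for satisfiable formulas. Put $c=\gamma/(300rL^4)$, and suppose that $(1+c)n$ bins suffice.

Call a variable *good* if all rectangles belonging to it lie in regular bins. By Lemma 3.4, at most $60cBn$ variables are not good.

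Say that a good variable $v$ *uses* an ordinary face if some regular bin over that face contains a rectangle of $v$. That bin then contains the rectangles of $v$ over all ordinary arcs of the face. There is exactly one rectangle of $v$ over each ordinary arc, so $v$ uses exactly one of the two faces incident with that arc.

The ordinary faces are connected through ordinary arcs, because the ports are far apart. Hence $v$ uses precisely the black ordinary faces or precisely the white ones. Set $v$ to true in the first case and to false in the second. Set the other variables arbitrarily.

Suppose that a clause $x$ of group $g$ has only good variables and is violated. Fix an arc $e$ of $Z_g$. For each $j$, the $j$th variable of $x$ uses the ordinary face that borders $P_{g,j}$ along $e$. These three faces are distinct. We obtain three bins, each containing a rectangle over $e$ at level $x$. Only two such rectangles exist, a contradiction.

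The number of violated clauses is therefore at most
$$3r\cdot60cBn\le270\,rcL^4M<\gamma M .$$
The result follows from Theorem 3.1. ∎

An additive constant in an approximation guarantee does not help, because instances of bounded size can be solved exhaustively.

*Proof of Corollary 1.1.* The pinwheel of Lemma 3.1 follows the pattern $2413$, with slots $1,2,3,4$ at the lower left, lower right, upper left and upper right. Its mirror image follows $3142$. If some member of $\Pi$ is not separable, the packing of Lemma 3.2 or its mirror image is therefore allowed. Case (ii) of Theorem 1.2 excludes all packings, so the gap persists.

A decomposition of a separable permutation into direct and skew sums is a slicing tree that admits the same bins. The second statement thus follows from Lemma 2.1. ∎

## 4 Monotone Formulas

We now prove Theorem 3.1. The argument follows the composition method of the PCP theorem [2, 1], arranged so that every query almost preserves order. The main device is that the nonzero points of $F^m$ form a cyclic group, as in the cyclic description of Reed–Muller codes [20]. Moving along a line then becomes a cyclic shift.

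**4.1 Definitions and Preliminaries.** We use four published results. Distances between strings or functions are relative Hamming distances.

**(F1) Monotone expanders** [10]; see also [16]. There are constants $D$ and $\eta>0$ such that, in time polynomial in $N$, one can construct $D$ strictly increasing partial maps $f$ from $[N]$ to $[N]$ with the following property. Every $S\subseteq[N]$ with $|S|\le N/2$ is left by at least $\eta|S|$ of the edges $\{x,f(x)\}$. (For bounded $N$, a path will do.)

**(F2) Assignment testers** [6, 15], in the form given in [14, Section 9]. There are constants $q_0$ and $\kappa_0>0$ and a polynomial time algorithm that turns a circuit into a list of constraints on its input bits and some extra bits. Each constraint reads $q_0$ bits. Every accepted input extends to a string satisfying all constraints. For $t\le1$, every extension of an input at distance at least $t$ from all accepted inputs violates at least a $\kappa_0t$ fraction of the constraints.

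**(F3) The line test** [18, Theorem 13]. There is a constant $c_0$ with the following property. Let $F$ be a finite field with $|F|\ge c_0\Delta$, let $f:F^m\to F$, and let $P_{x,y}$ be univariate polynomials of degree at most $\Delta$. If
$$\Pr_{x,y,\lambda}[P_{x,y}(\lambda)\ne f(x+\lambda y)]\le\rho\le1/16,$$
then $f$ is $2\rho$-close to a polynomial of total degree at most $\Delta$.

**(F4) The linearity test** [7, 5]. If $f:\mathbb F_2^m\to\mathbb F_2$ satisfies $\Pr_{x,y}[f(x)+f(y)\ne f(x+y)]\le\rho$, then $f$ is $\rho$-close to a linear function.

A *riffle* of a finite ordered set is a permutation that is the union of two increasing partial maps. Products of ordered sets are always ordered lexicographically.

**OBSERVATION 4.1.** *If $\tau$ and all $\tau_a$ are riffles, then so are $(a,b)\mapsto(\tau(a),b)$ and $(a,b)\mapsto(a,\tau_a(b))$. Let $K$ be a finite field of characteristic 2, and order $K^*$ by discrete logarithm. Then $x\mapsto\beta x$, for $\beta\ne0$, and $x\mapsto x^2$ are riffles of $K^*$.*

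Indeed, the last two maps are a shift and a doubling modulo the odd number $|K|-1$.

A *system* consists of the following data:

- a domain $\Omega=\Omega_1\times\dots\times\Omega_k$, where each factor is a finite ordered set;
- *tables*, each with a *scope*, which is a subset of the $k$ coordinates;
- $q$ *queries* $(T_i,\tau_i)$, each naming a table and a riffle of $\Omega$ (a table may be named several times);
- a Boolean circuit $\phi_\omega$ for each $\omega\in\Omega$.

A *proof* gives each table a function $\Omega\to\{0,1\}^\ell$ that depends only on the coordinates in its scope. The proof *fails* at $\omega$ if $\phi_\omega$ rejects
$$\bigl(T_1(\tau_1\omega),\dots,T_q(\tau_q\omega)\bigr).$$
The *error* of the system is the least fraction of $\Omega$ on which a proof fails. Its *width* is the maximum of $\ell$ and the circuit sizes. In all our systems, $k$ and $q$ are bounded by absolute constants.

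**4.2 Reading One Bit.** A *lookup scheme* for strings of length $M$ provides a system, called the *test* $(h,b)$, for every address $h\in[M]$ and bit $b$. All tests have the same domain $\Xi$ and the same tables and scopes. Their riffles may depend on $h$ but not on $b$. One table, $C$, is distinguished, and the others are *auxiliary*. We require two properties.

(a) For each $w\in\{0,1\}^M$ there is a $C$ such that, for every $h$, suitable auxiliary tables pass the test $(h,w_h)$ everywhere.

(b) Each $C$ determines a string $w$ such that, for every $h$ and all auxiliary tables, the test $(h,1-w_h)$ fails on at least $1/50$ of $\Xi$.

**LEMMA 4.1.** *There is a lookup scheme with $|\Xi|=M^{O(1)}$ and width $(\log M)^{O(1)}$, constructible in polynomial time.*

*Proof.* Assume $M\ge16$, and put $t=\lceil\log_2M\rceil$, $m=\lceil\log M/\log t\rceil$ and $\Delta=mt$. Let $F$ be the smallest field of characteristic 2 with at least $\max(c_0,100)\Delta$ elements. Then $|F|^m=M^{O(1)}$. Identify the addresses with distinct points of $A^m$, where $A\subset F$ has $t$ elements. Identify $F^m$, $F$-linearly, with the extension field $K$ of degree $m$.

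The domain is $K\times F\times K^*$, with points $(\beta,\lambda,x)$. The tables are $C(x)\in F$, $Q(x)\in F^m$, and $P(\beta,x)$, which holds $m+1$ univariate polynomials of degree at most $\Delta$. The test $(h,b)$ makes two checks.

1. If $1+\lambda\beta\neq0$, then $P(\beta,x)$ evaluated at $\lambda$ equals $(C,Q)\bigl((1+\lambda\beta)x\bigr)$.
2. $C(x)-b=\sum_{i=1}^m(x_i-h_i)Q_i(x)$.

The second check is the quotient identity used in polynomial commitments [23]. When the first check is omitted, its queries use the identity map. All queries are riffles by Observation 4.1, and the width is polylogarithmic.

For (a), let $C$ be a polynomial of degree at most $\Delta$ that interpolates $w$. Since $C-w_h$ vanishes at $h$, there are quotients $Q_i$ of degree at most $\Delta$ satisfying the second check. Let $P(\beta,x)$ be the restriction of $(C,Q)$ to the line $\lambda\mapsto x+\lambda\beta x$.

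For (b), extend the tables by zero at $x=0$. Let $\tilde C$ be a polynomial of degree at most $\Delta$ nearest to $C$. Set $w_h=1$ if $\tilde C(h)=1$, and $w_h=0$ otherwise. Suppose that the test $(h,b)$ fails on a fraction $\rho<1/50$ of the domain, and put $\rho'=\rho+2/|K|\le1/25$.

For fixed $x\ne0$, the direction $y=\beta x$ is uniform in $K$. Hence, for every linear functional $\mu$ on $F^{m+1}$, the function $\mu\circ(C,Q)$ fails the line test with probability at most $\rho'$. By (F3), it is $2\rho'$-close to a polynomial $g_\mu$ of degree at most $\Delta$.

A nonzero polynomial of degree at most $\Delta+1$ vanishes on at most $1/50$ of $F^m$. The polynomials $g_{\mu+\mu'}-g_\mu-g_{\mu'}$ and $g_{a\mu}-ag_\mu$, for $a\in F$, are nonzero on at most a $6\rho'$ fraction, so they are zero. Thus $g_\mu=\mu\circ G$ for a single tuple of polynomials $G=(G_0,\dots,G_m)$. In the same way $G_0=\tilde C$, since both are $2\rho'$-close to $C$.

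Wherever $(C,Q)\ne G$, at least half of the functionals detect the difference. So $(C,Q)$ is $4\rho'$-close to $G$. By the second check, the polynomial
$$\tilde C(x)-b-\sum_{i=1}^m(x_i-h_i)G_i(x)$$
is nonzero on at most a $5\rho'$ fraction, and is therefore zero. Setting $x=h$ gives $\tilde C(h)=b$, so $b=w_h$. ∎

**LEMMA 4.2.** *There is a lookup scheme with $|\Xi|=2^{O(M)}$ and constant width, constructible in time $2^{O(M)}$.*

*Proof.* Let $K$ be the field with $2^M$ elements, with basis $e_1,\dots,e_M$ over $\mathbb F_2$. Fix a linear map $\theta:K\to\mathbb F_2$ with $\theta(1)=1$. The domain is $K\times K^*$, with points $(\beta,x)$. The tables are two bits, $C(x)$ and $U(x)$. The test $(h,b)$ makes two checks.

1. If $\beta\notin\{0,1\}$, then $C(x)+C(\beta x)=C((1+\beta)x)$, and likewise for $U$.
2. $C(e_hx)+b\,\theta(x)=U(x)+U(x^2)$.

Again all queries are riffles.

For (a), let $C$ be linear with $C(e_h)=w_h$ for all $h$. The linear function $C(e_hx)+w_h\theta(x)$ vanishes on $\{0,1\}$, which is the kernel of the linear map $x\mapsto x+x^2$. It therefore equals $U(x+x^2)$ for some linear $U$.

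For (b), put $C(0)=U(0)=0$, so that the omitted cases of the linearity test hold automatically. Let $\tilde C$ be a linear function nearest to $C$, and set $w_h=\tilde C(e_h)$. Suppose that the test $(h,b)$ fails on a fraction $\rho<1/50$. By (F4), $C$ is $\rho$-close to $\tilde C$, and $U$ is $\rho$-close to some linear $\tilde U$. The linear function
$$\tilde C(e_hx)+b\,\theta(x)+\tilde U(x)+\tilde U(x^2)$$
is then nonzero on at most a fraction $4\rho<1/2$ of $K$, so it is zero. Setting $x=1$ gives $b=w_h$. ∎

**4.3 Reducing the Width.**

**LEMMA 4.3.** *Let $\mathcal S$ be a system with domain $\Omega$ and width $s$. For a suitable $M=s^{O(1)}$, take a lookup scheme for length $M$, with domain $\Xi$ and width $s'$. In time polynomial in the sizes of these objects, one can construct a system $\mathcal S'$ of width $O(s')$ whose domain has size $|\Omega|\,|\Xi|\,s^{O(1)}$. If $\mathcal S$ has error zero, so does $\mathcal S'$. In general, the error of $\mathcal S'$ is at least a positive constant times the error of $\mathcal S$.*

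*Proof.* Take an explicit linear code $E:\{0,1\}^\ell\to\{0,1\}^{L}$ of polynomial length and constant relative distance $\alpha$. Let $\psi_\omega$ be a circuit of size $s^{O(1)}$ that accepts exactly the strings $(E(a_1),\dots,E(a_q))$ for which $\phi_\omega$ accepts $(a_1,\dots,a_q)$.

Apply (F2) to each $\psi_\omega$. By padding, the resulting constraints refer to strings of a common length $M$, whose first $qL$ bits are the input. Repeat the constraints cyclically so that all lists have the same length $R$. This loses at most a factor of 2 in $\kappa_0$.

The new domain is $\Omega\times[L]\times[R]\times\Xi$, with points $(\omega,j,p,\xi)$. It has the following tables.

- For each old table $T$, there is a one-bit table $T^*$ whose scope is that of $T$ together with $j$.
- There is the table $C$ of the lookup scheme, with the coordinates of $\omega$ added to its scope.
- There is a table $V(\omega,p)$ of $q_0$ bits.
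- There are $q+q_0$ separate copies of the auxiliary tables, with $\omega,j,p$ added to their scopes.

At $(\omega,j,p,\xi)$ we make three checks. Each lookup test uses its own copy of the auxiliary tables.

1. The bits $V(\omega,p)$ satisfy the $p$th constraint for $\psi_\omega$.
2. For each address $h$ of that constraint, the test $(h,b)$ passes at $\xi$, where $b$ is the corresponding bit of $V(\omega,p)$.
3. For each $i\le q$, the test $(h,b)$ passes at $\xi$, where $h=(i-1)L+j$ and $b=T_i^*(\tau_i\omega,j)$.

Each query applies either some $\tau_i$ to $\omega$, or a riffle determined by $(\omega,j,p)$ to $\xi$. So it is a riffle by Observation 4.1. The bit $b$ only selects between two circuits of size at most $s'$, so the width is $O(s')$.

Suppose that $\mathcal S$ has a proof that never fails. Let $T^*(\omega,\cdot)=E(T(\omega))$. For each $\omega$, extend the accepted input of $\psi_\omega$ to a string satisfying all its constraints. Fill in $V$ from this string, and fill in $C$ and the auxiliary tables by property (a). The new proof never fails.

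Conversely, take any proof for $\mathcal S'$. Define $T(\omega)$ by decoding $T^*(\omega,\cdot)$ to a nearest codeword, with a fixed rule for ties. This respects the scope of $T$. Let $w^\omega$ be the string that $C(\omega,\cdot)$ determines under property (b).

Suppose that the decoded proof fails at $\omega$, and let $u$ be the concatenation of the $q$ words $T_i^*(\tau_i\omega,\cdot)$. Every accepted input of $\psi_\omega$ differs from the decoded codewords in some block, so it is at distance at least $\alpha/(2q)$ from $u$. There are two cases.

(i) *The input part of $w^\omega$ is at distance at least $\alpha/(4q)$ from $u$.* Then, for at least an $\alpha/(4q)$ fraction of the $j$, one of the bits claimed in check 3 disagrees with $w^\omega$.

(ii) *It is at distance at least $\alpha/(4q)$ from all accepted inputs.* Then $w^\omega$ violates at least a $\kappa_0\alpha/(8q)$ fraction of the constraints $p$. For each such $p$, either check 1 fails or a bit claimed in check 2 disagrees with $w^\omega$.

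The claimed bits do not depend on $\xi$. By (b), a wrong claim causes failure for at least $1/50$ of the $\xi$. In both cases, the new proof fails on a constant fraction of the points above $\omega$. ∎

**4.4 From Systems to Formulas.**

*Proof of Theorem 3.1.* A circuit of size $s$ is a system with a one-point domain and a single query. Its error is 0 if the circuit is satisfiable, and 1 otherwise.

Apply Lemma 4.3 twice with the scheme of Lemma 4.1. The width drops to $(\log s)^{O(1)}$ and then to $(\log\log s)^{O(1)}$, while the domain remains of polynomial size. Apply it once more with the scheme of Lemma 4.2. This multiplies the size of the domain by $2^{(\log\log s)^{O(1)}}=s^{o(1)}$ and makes the width constant. We have obtained, in polynomial time, a system of constant width whose error is zero for satisfiable circuits and at least a positive constant otherwise.

It remains to remove the scopes, which we do by expander replacement as in [22]. For every table $T$ and every $\omega\in\Omega$, create a block $T[\omega]$ of $\ell$ Boolean variables. Impose two kinds of constraints.

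1. For each $\omega$, the circuit $\phi_\omega$ accepts $(T_1[\tau_1\omega],\dots,T_q[\tau_q\omega])$.
2. For each table $T$, coordinate $i$ outside its scope, and map $f$ given by (F1) on $\Omega_i$, require $T[\omega]=T[\omega']$. Here $\omega'$ is obtained from $\omega$ by applying $f$ to coordinate $i$, whenever this is defined.

There are $O(|\Omega|)$ constraints, and a proof that never fails satisfies them all.

Suppose that an assignment violates $\epsilon|\Omega|$ of them. If a function on $[N]$ takes different values at the ends of exactly $e$ expander edges, then (F1) shows that all but $2e/\eta$ points lie in its largest level set. Hence resampling one coordinate outside the scope of $T$ changes $T[\omega]$ with probability $O(\epsilon)$.

There are only constantly many coordinates, so the same holds when all coordinates outside the scope are resampled. Fixing them to suitable values gives a function of the scope alone that agrees with $T[\cdot]$ outside an $O(\epsilon)$ fraction of $\Omega$. Since the $\tau_i$ are permutations, these functions form a proof that fails on an $O(\epsilon)$ fraction. For an unsatisfiable circuit, $\epsilon$ is therefore at least a positive constant.

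Finally, split the constraints into a constant number of families. Split the first kind by the truth table of $\phi_\omega$, and by which increasing piece of each $\tau_i$ contains $\omega$. Split the second kind by $(T,i,f)$, and note that $\omega\mapsto\omega'$ is strictly increasing. Within a family, all constraints have the same predicate, and each argument is a fixed bit of a fixed table at a position that strictly increases with $\omega$.

Write the predicate of each family as a fixed 3-CNF formula, using fresh auxiliary variables for each $\omega$. Every clause of this fixed formula yields one group of clauses, ordered by $\omega$. Order the variables first by name (a table and a bit, or a family and an auxiliary variable) and then by position in $\Omega$.

The result is $r$-monotone for a constant $r$. It has $O(|\Omega|)$ clauses and is satisfiable when the constraints are. Every violated constraint forces a violated clause of its own. This proves the theorem. ∎

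## 5 Concluding Remarks and Related Problems

Theorem 1.2 shows that, unless $P=NP$, rectangles with shorter side above $1/3$ and longer side above $1/2$ have no asymptotic approximation scheme. It also shows that deciding whether the $4n$ rectangles of Correa and Kenyon fit in $n$ bins is NP-hard.

Their question about $1.1n$ bins, read as a decision problem without rotation, has the same answer. To an instance from Section 3, add $2m$ tall and $2m$ wide rectangles with long side $\frac12+2\delta$ and short side $\frac12-\frac\sigma2$, where $m=\lfloor n/9\rfloor$. A new tall rectangle cannot share a bin with any wide one, and vice versa. So a bin containing a new rectangle holds at most two rectangles.

Give weight $1/2$ to the new rectangles and $1/4$ to the old ones. Every bin has weight at most 1, and the total weight is $n+2m$. It follows that the $4(n+m)$ rectangles fit in $n+2m=\lfloor1.1(n+m)\rfloor$ bins if and only if the old ones fit in $n$ bins.

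We have not settled the stronger reading, in which one must distinguish lists that fit in $n$ bins from lists that need more than $1.1n$. Our constant $c$ depends on the parameters of the monotone expanders and is far too small for this. The best approximation ratio for pinwheels remains open.

A second problem is to extend Corollary 1.1 to patterns in three or more dimensions. Lemma 2.2 shows that non-guillotine bins can sometimes be exchanged for guillotine ones, so a classification may have to take into account which patterns are allowed together.
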